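# A Graph Partitioning Measure That Is Stochastically Optimal for All Image Statistics of the Gamma Link Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soundararajan and Sarkar modeled a scene by a complete graph on $N$ features with independent, unit-scale Gamma link weights, of shape $\Omega$ within objects and $\omega<\Omega$ between objects. They obtained only restricted optimality statements for the minimum, average, and normalized cuts, and asked whether any measure is optimal in the stochastic order sense. We answer this question in their model, for $N\ge4$. The *conditional cut* is a deterministic function of the cut links that uses neither $\omega$, $\Omega$, nor the objects. Under it, every correct cut is strictly smaller than every incorrect cut in the likelihood ratio order, for all $\omega<\Omega$, any number of objects, and all object sizes. We also compare the best correct cut with the best incorrect cut in the same graph. For fixed $\omega<\Omega$, the correct cut wins with high probability, under both the conditional and the average cut, once the smallest object has $N_1\ge C(\omega,\Omega)\sqrt{N\log N}$ features. Already for two objects, this order cannot be improved by any stochastically optimal measure that is a symmetric function of the cut weights.

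**Index Terms**—Perceptual organization, graph partitioning, stochastic orders, conditional inference, planted partitions.

## 1 INTRODUCTION

A common way to group image features is to join them by links weighted by affinity and then split the resulting graph recursively. Each split minimizes a cut measure, such as the minimum [19], average [14], or normalized [16] cut. A useful measure should prefer *correct* cuts, which leave every object whole, to incorrect ones.

Soundararajan and Sarkar [18] expressed this preference through stochastic orders, in a model with Gamma distributed weights. Their result for the minimum cut requires $\omega<\Omega/(N-N_1)$, where $N_1$ is the size of the smallest object. Their results for the other two measures cover only part of the range of cut values. We take up two questions that they left open. Is there a measure that is optimal for all image statistics, and what is its form? Can the minimum over correct cuts be compared with the minimum over incorrect cuts, even though different cuts share links?

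Our contributions, all within the unit-scale Gamma model, are threefold.

First, we exhibit a deterministic, parameter-free measure that is strictly optimal in the likelihood ratio order, over its whole range and for every scene with $N\ge 4$ (Theorem 1). Up to a monotone transformation, it is the only optimal measure that depends on the cut links through their number, sum, and product, is nondecreasing in the sum, and has a distribution on correct cuts that is free of $\omega$ (Theorem 2).

Second, for fixed $\omega<\Omega$, we show that the minimizer of this measure, and also that of the average cut, is correct with high probability when $N_1\ge C\sqrt{N\log N}$ (Theorem 3). The whole recursion on $K$ objects is correct when $N_1\ge C\sqrt{N(K+\log N)}$ (Corollary 1).

Third, we show that the order $\sqrt{N\log N}$ is best possible among optimal measures that are symmetric functions of the cut weights. We also show that no nontrivial measure orders the two minima stochastically for all image statistics (Theorem 4).

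Section 2 reviews earlier work, Section 3 contains the analysis, and Section 4 discusses its implications and limits.

## 2 RELEVANT PRIOR WORK

The model and the questions come from [18]. Nadarajah [13] corrected the formula given there for the mode of the normalized cut. The restricted-range statement for the average cut also needs qualification. With two objects of $n\ge2$ features each and $\Omega<n\omega$, the cut isolating one feature has Gamma shape $\Omega(n-1)+\omega n$. This is less than the shape $\omega n^2$ of the correct cut, so the ordering is reversed near zero. We do not use any theorem of [18].

The statistic behind our measure is classical. Glaser [8] studied the ratio of the geometric to the arithmetic mean of a Gamma sample. Engelhardt and Bain [7] used the conditional law of the arithmetic mean, given the geometric mean, to test a *scale* parameter. We use the same law to detect unequal *shapes* across a cut.

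The closest general result is that of Cohen and Sackrowitz [4], who proved that conditional Schur-convex tests of homogeneity are unbiased in log-concave exponential families. Applied to the logarithms of the weights, it yields the ordinary, nonstrict stochastic order for our measure. Theorem 1 establishes the stronger, strict likelihood ratio order by a different argument. That argument combines a log-concavity criterion of Yamazato [21] and Hansen [10] with the complete monotonicity of certain ratios of gamma functions, which is due to Alzer [1]. Neither order, by itself, controls a minimum over exponentially many dependent cuts.

A separate literature studies the recovery of planted groups. It includes semidefinite relaxations of the ratio and normalized cuts [12], Laplacian eigenvectors [5], recursive spectral splitting [11], and weighted block models [20]. Likelihood methods that use all the links can recover groups much smaller than $\sqrt N$; see [3] for unweighted graphs. These works do not address the stochastic ordering of cut values, and we do not claim to improve their information-theoretic thresholds.

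## 3 THEORETICAL ANALYSES

We study the measures themselves, so every minimization below is exact.

**Definition 1.** A *scene* is a partition of a set $V$ of $N\ge4$ features into $K\ge2$ objects $O_1,\dots,O_K$, of sizes $1\le N_1\le\dots\le N_K$, together with numbers $\Omega>\omega>0$. Every pair of features is joined by a link $e$ of weight $W_e$.

**Assumption 1.** The weights are independent. They are $\mathrm{Gamma}(\Omega)$ within objects and $\mathrm{Gamma}(\omega)$ between objects, where $\mathrm{Gamma}(\theta)$ has density $x^{\theta-1}e^{-x}/\Gamma(\theta)$.

**Definition 2.** For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$, and let $m(S)=|S|(N-|S|)$ be their number. A *cut* is a nonempty proper subset of $V$, identified with its complement. It is *correct* if it is a union of objects. The set of correct cuts is denoted by $\Delta$.

For a cut $T$, let $j=j(T)$ be the number of intraobject links in $\partial T$, and put $p=j/m(T)$. With $t_i=|T\cap O_i|$, put $d=d(T)=\sum_i\min(t_i,N_i-t_i)$. Thus $T$ differs in $d$ features from some union of objects, possibly $\emptyset$ or $V$. The cut is correct exactly when $d=0$.

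**Lemma 1.** *Every cut satisfies*
$$1-p\ge N_1/N,\qquad j\ge dN_1/2,\qquad j(1-p)\ge dN_1/4 .$$

**Proof.** We have $j=\sum_i t_i(N_i-t_i)$, which gives the second inequality. By concavity of $x(1-x)$,
$$j\le N_K\sum_i \frac{t_i(N_i-t_i)}{N_i}\le \frac{N_K\,m}{N}.$$
Since $N-N_K\ge N_1$, the first inequality follows. If $p\le1/2$, the third follows from the second. If $p>1/2$, then $j>m/2\ge dN/4$, because $d\le\min(|T|,N-|T|)$, and the third follows from the first. $\square$

In particular, the links of a correct cut are identically distributed, while an incorrect cut always contains links of *both* kinds. Our measure is built on this distinction.

### 3.1 Stochastic Orders and Optimal Measures

We write $X\le_{st}Y$ if $P(X\le t)\ge P(Y\le t)$ for all $t$. We write $X<_{lr}Y$ if the two variables have densities on a common interval and the ratio $f_Y/f_X$ is strictly increasing there. The second order implies the first [15].

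**Definition 3.** A *cut measure* assigns to each cut $S$ a number $\Sigma(S)$ that is a measurable function of the weights. The function may not depend on the scene. It is a *link measure* if $\Sigma(S)$ depends only on the multiset of weights in $\partial S$. A cut measure is *optimal* if $\Sigma(S)\le_{st}\Sigma(T)$ for every scene, every $S\in\Delta$, and every $T\notin\Delta$.

The minimum and average cuts are link measures. Note that the definition excludes two easy solutions. If $\omega$ were known, one could apply the $\mathrm{Gamma}(m\omega)$ distribution function to the total cut weight. If extra randomness were allowed, one could report the weight of a random cut link.

Call the weights *homogeneous* if they are independent and all $\mathrm{Gamma}(\omega)$.

**Lemma 2.** *Suppose that a cut measure satisfies the optimality condition for all two-object scenes. Then, under homogeneous weights with any given $\omega$, the law of $\Sigma(S)$ is the same for all cuts $S$.*

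**Proof.** Let $S\ne T$ be cuts. In the scene with objects $S$ and $V\setminus S$, we have $\Sigma(S)\le_{st}\Sigma(T)$. As $\Omega\downarrow\omega$, the law of the weights converges in total variation to the homogeneous law, so the inequality holds there too. Now exchange $S$ and $T$. $\square$

We will use the following published results.

1. (Yamazato [21]; see also Hansen [10].) Let $k$ be positive, nonincreasing, and log-concave on $(0,\infty)$, with $1\le k(0+)<\infty$. A probability law with Laplace transform $\exp\{-\int_0^\infty(1-e^{-sx})k(x)\,dx/x\}$ has a log-concave density.
2. (Basu [2].) A statistic whose law is free of the parameter is independent of a complete sufficient statistic.
3. (Mean central limit theorem [9].) A sum of any number of independent copies of a centered, nondegenerate variable $\phi$ can be coupled with a centered normal variable of the same variance so that their mean absolute difference is at most $E|\phi|^3/E\phi^2$.

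We also use the digamma function $\psi=\Gamma'/\Gamma$, which satisfies $\psi'>0>\psi''$ on $(0,\infty)$, and Binet's formula
$$\log z-\psi(z)=\int_0^\infty e^{-zx}h(x)\,dx,\qquad h(x)=\frac1{1-e^{-x}}-\frac1x,\qquad \operatorname{Re}z>0. \tag{1}$$
Here $1/2<h<1$, and $h$ is smooth at zero with $h(0)=1/2$.

### 3.2 Conditional Cut

Consider $m\ge3$ independent weights $W_e\sim\mathrm{Gamma}(\theta_e)$, and let $\bar\theta$ be the average of the shapes. Every cut has $m\ge N-1\ge3$ links, so this setting covers all cuts. Let $a$ and $\gamma$ be the arithmetic and geometric means of the weights, and put
$$X=m\log(a/\gamma),\qquad \Lambda_m(s)=\frac{m^{ms}\,\Gamma(s)^m}{\Gamma(ms)}.$$
The sum $ma$ is $\mathrm{Gamma}(m\bar\theta)$ and is independent of the Dirichlet vector $(W_e/ma)_e$. Hence $a$ and $X$ are independent, and the Dirichlet moment formula gives
$$Ee^{-sX}=\frac{m^{ms}\,\Gamma(m\bar\theta)}{\Gamma(m\bar\theta+ms)}\prod_e\frac{\Gamma(\theta_e+s)}{\Gamma(\theta_e)}. \tag{2}$$

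**Lemma 3.** *There is a positive log-concave function $w_m$ on $(0,\infty)$ such that, when all shapes equal $\theta$, the density of $X$ is $w_m(x)e^{-\theta x}/\Lambda_m(\theta)$.*

**Proof.** For equal shapes, (2) is $\Lambda_m(\theta+s)/\Lambda_m(\theta)$. The laws for different $\theta$ are therefore exponential tilts of one another, and it suffices to prove log-concavity for one large $\theta$.

With $z=\theta+s$, formula (1) gives
$$-\frac{d}{ds}\log Ee^{-sX}=m\big[\psi(mz)-\log m-\psi(z)\big]=\int_0^\infty e^{-zx}k_m(x)\,dx,$$
where
$$k_m(x)=m\,h(x)-h(x/m)=\frac{m}{1-e^{-x}}-\frac1{1-e^{-x/m}}.$$
So the transform has the form in Result 1, with $k(x)=e^{-\theta x}k_m(x)$. We have $k_m>m/2-1>0$ and $k_m(0+)=(m-1)/2\ge1$.

Next we show that $k_m$ is concave. Direct differentiation gives
$$k_m''(x)=\frac{m}{x^3}\big[q(x)-q(x/m)\big],\qquad q(x)=\frac{x^3\cosh(x/2)}{4\sinh^3(x/2)}.$$
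Moreover,
$$\frac{q'(x)}{q(x)}=-\frac{x\cosh x+2x-3\sinh x}{x\sinh x}=-\frac1{x\sinh x}\sum_{n\ge2}\frac{(2n-2)\,x^{2n+1}}{(2n+1)!}<0 .$$
Thus $k_m''<0$, and $k$ is log-concave. It is also nonincreasing once $\theta\ge k_m'(0)/k_m(0)$. By Result 1, $X$ has a log-concave density. That density is positive on $(0,\infty)$ because the support of $X$ is $[0,\infty)$. $\square$

**Lemma 4.** *Suppose that the shapes are not all equal. Let $X_0$ have the law that $X$ would have if all shapes were $\bar\theta$. Then $X_0<_{lr}X$.*

**Proof.** Apply $\psi(v)-\psi(u)=\int_0^\infty (e^{-ux}-e^{-vx})(1-e^{-x})^{-1}dx$ to the logarithmic derivative of (2), as in [1]. This gives
$$\frac{Ee^{-sX}}{Ee^{-sX_0}}=\exp\Big\{-\int_0^\infty(1-e^{-sx})\,\nu(x)\,dx\Big\},\qquad 
\nu(x)=\frac{\sum_e e^{-\theta_ex}-me^{-\bar\theta x}}{x(1-e^{-x})}.$$
By strict convexity of the exponential, $\nu>0$. Its numerator is $O(x^2)$ at zero and decays exponentially, so $\nu$ is integrable. Hence $X$ has the law of $X_0+Y$, where $Y\ge0$ is an independent compound Poisson variable that charges every open interval of $(0,\infty)$.

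Let $f$ be the density of $X_0$, set to zero on $(-\infty,0]$. The likelihood ratio is
$$\rho(x)=E\big[f(x-Y)/f(x)\big],\qquad x>0.$$
By Lemma 3, the integrand is nondecreasing in $x$ for every value of $Y$. If $x<Y<x'$, it is zero at $x$ and positive at $x'$. This event has positive probability, so $\rho$ is strictly increasing. $\square$

When all shapes equal $\theta$, the density of $(a,X)$ is proportional to $a^{m\theta-1}e^{-ma}w_m(x)e^{-\theta x}$. Substituting $a=\gamma e^{x/m}$ shows that the density of $(\gamma,X)$ is proportional to
$$\gamma^{m\theta-1}\,w_m(x)\exp(-m\gamma e^{x/m}). \tag{3}$$
The conditional law of $X$ given $\gamma$ therefore does not involve $\theta$.

**Definition 4.** Compute $m$, $\gamma$, and $X$ from the weights in $\partial S$. The *conditional cut* is
$$\Sigma_{con}(S)=\frac{\int_0^{X}w_m(x)\exp(-m\gamma e^{x/m})\,dx}{\int_0^{\infty}w_m(x)\exp(-m\gamma e^{x/m})\,dx}. \tag{4}$$

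In words, $\Sigma_{con}(S)$ is the percentile of the total cut weight among homogeneous samples with the same size and the same product.

**Theorem 1.** *In every scene, $\Sigma_{con}(S)$ is uniform on $(0,1)$ for each $S\in\Delta$, and $\Sigma_{con}(T)$ has a strictly increasing density on $(0,1)$ for each $T\notin\Delta$. Hence*
$$\Sigma_{con}(S)<_{lr}\Sigma_{con}(T)\qquad\text{for all }S\in\Delta,\ T\notin\Delta .$$
*The same holds if each intraobject link has its own shape, provided that none of these shapes equals $\omega$.*

**Proof.** When the cut links have equal shapes, (4) is the continuous conditional distribution function of $X$, evaluated at $X$. It is therefore uniform and independent of $\gamma$. This settles correct cuts. We may also invert (4) and write $X=Q(\Sigma_{con},\gamma)$, where $Q$ is strictly increasing in its first argument.

Let $T$ be incorrect. By Lemma 1, the shapes in $\partial T$ are not all equal. Let $E_0$ denote expectation when they are all replaced by their average $\bar\theta$. Under both laws, $a$ has the same distribution and is independent of $X$. The likelihood ratio of the pair $(a,X)$ is therefore the function $\rho(X)$ of Lemma 4. Since $\Sigma_{con}$ is a function of this pair, for every Borel set $B\subseteq(0,1)$,
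$$P(\Sigma_{con}(T)\in B)=E_0\big[\mathbf 1\{\Sigma_{con}\in B\}\,\rho(X)\big]=\int_B E_0\big[\rho(Q(t,\gamma))\big]\,dt .$$
The last integrand is nondecreasing and integrable, hence finite on $(0,1)$. It is strictly increasing because $\rho$ and $Q(\cdot,\gamma)$ are. $\square$

The next result shows that the form (4) is forced within a natural class.

**Theorem 2.** *Let $\Sigma(S)=g_m(a,\gamma)$ be an optimal measure that is nondecreasing in $a$.*

1. *If the functions $g_m$ do not depend on $\gamma$, then $\Sigma$ is almost surely constant.*
2. *If the law of $\Sigma$ on each correct cut does not depend on $\omega$, then $\Sigma=G(\Sigma_{con})$ almost surely, for one nondecreasing function $G$ common to all cuts.*

**Proof.** For part 1, take cuts with $m=N-1$ and $m'=2(N-2)\neq m$ links. If the common law in Lemma 2 is not degenerate, choose a level at which its distribution function lies strictly between 0 and 1. Monotonicity and Lemma 2 then give $x,x'\in(0,\infty)$ such that
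$$P(\mathrm{Gamma}(m\omega)\le x)=P(\mathrm{Gamma}(m'\omega)\le x')\qquad\text{for all }\omega>0.$$
As $\omega\to\infty$, the logarithms of the two sides are asymptotic to $-m\omega\log\omega$ and $-m'\omega\log\omega$. This is a contradiction.

For part 2, recall that every cut is correct in some scene. By Lemma 2, $\Sigma(S)$ has a single law under homogeneous weights, for all $S$ and all $\omega$. Let $G$ be its quantile function. The statistic $\gamma$ is complete and sufficient for $\omega$ in the sample of cut weights, so Result 2 shows that $\Sigma(S)$ has this same law given $\gamma$. For fixed $\gamma$, it is a nondecreasing function of the uniform variable $\Sigma_{con}(S)$. That function must equal $G$ almost everywhere. $\square$

Part 1 rules out the minimum cut, the average cut, and every other rescaling of the total cut weight by the partition sizes.

### 3.3 The Best Correct Cut against the Best Incorrect Cut

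Theorem 1 compares cuts two at a time. To compare the two minima, we need an approximation of (4) that remains accurate in the tails, and a way to handle the many nearly tied correct cuts.

The approximation is of the conditional saddlepoint type [17]. We prove the uniform version that we need. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and let $\mathcal Y$ be the open convex set $\{(y_1,y_2):y_1>0,\ y_2<\log y_1\}$.

**Lemma 5.** *There is a smooth positive function $\kappa$ on $\mathcal Y$ such that, with $\zeta(y)=\kappa(y)\,(\psi(y_1)-y_2)$,*
$$\Phi^{-1}(\Sigma_{con})=\sqrt m\,\zeta(a,\log\gamma)+O(m^{-1/2})$$
*as $m\to\infty$, uniformly for $(a,\log\gamma)$ in compact subsets of $\mathcal Y$.*

**Proof.** *Step 1: the function $w_m$.* Put $\lambda(s)=\log\Gamma(s)-s\log s+s$. Stirling's formula gives
$$\Lambda_m(s)=\sqrt{ms/2\pi}\;e^{m\lambda(s)}\,(1+O(1/m)),$$
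uniformly when $\operatorname{Re}s$ is bounded below by a positive constant. By (1), $\lambda''>0$ on $(0,\infty)$, and $-\lambda'$ decreases from $\infty$ to $0$. Also,
$$\operatorname{Re}\lambda(\theta+it)-\lambda(\theta)=-\int_0^\infty(1-\cos tx)\,e^{-\theta x}h(x)\frac{dx}x\le-\tfrac14\log(1+t^2/\theta^2). \tag{5}$$

For $u>0$, define $\theta(u)$ by $-\lambda'(\theta(u))=u$, and put $H(u)=u\theta(u)+\lambda(\theta(u))$. Then $H'=\theta$ and $H''<0$. Laplace inversion along the line $\operatorname{Re}s=\theta=\theta(u)$ gives
$$w_m(mu)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{mu(\theta+it)}\Lambda_m(\theta+it)\,dt .$$
By (5), the range outside any fixed neighborhood of $t=0$ is exponentially negligible. Inside a small neighborhood, the exponent is $mH(u)-m\lambda''(\theta)t^2/2+O(m|t|^3)$. Integrating, we obtain, uniformly for $u$ in compact subsets of $(0,\infty)$,
$$w_m(mu)=b(u)\,e^{mH(u)}\big(1+O(m^{-1/2})\big),\qquad b(u)=\frac1{2\pi}\sqrt{\frac{\theta(u)}{\lambda''(\theta(u))}}. \tag{6}$$

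*Step 2: the function $\zeta$.* Use the coordinates $(u,\gamma)$ on $\mathcal Y$, where $u=\log(a/\gamma)$. The function $J(u)=H(u)-\gamma e^u$ has $J''<0$, and $J'$ runs from $+\infty$ to $-\infty$. So $J$ has a unique maximizer $u_\gamma$, which is smooth in $\gamma$. The equation $\theta(u_\gamma)=\gamma e^{u_\gamma}$ is equivalent to $\psi(\gamma e^{u_\gamma})=\log\gamma$. Define
$$\zeta=\operatorname{sign}(u-u_\gamma)\sqrt{2\,(J(u_\gamma)-J(u))}.$$
Both $\zeta$ and $\psi(a)-\log\gamma=\psi(\gamma e^u)-\psi(\gamma e^{u_\gamma})$ equal $u-u_\gamma$ times a smooth positive function. Hence $\zeta$ has the stated form. Also, $\partial_u\zeta>0$.

*Step 3: the tails.* Given a compact subset of $\mathcal Y$, choose a compact interval $I=[u_-,u_+]\subset(0,\infty)$ whose interior contains all the corresponding values of $u$ and $u_\gamma$. By (3), the conditional density of $u$ is proportional to
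$$g(u)=w_m(mu)\exp\{-m\gamma e^u-mJ(u_\gamma)\}.$$
By (6), this equals $b(u)e^{-m\zeta^2/2}(1+O(m^{-1/2}))$ on $I$. In the variable $r=\sqrt m\,\zeta$, therefore,
$$g(u)\,du=B_\gamma\, m^{-1/2}\,\Phi'(r)\,e^{O((1+|r|)/\sqrt m)}\,dr\qquad\text{on }I, \tag{7}$$
where $B_\gamma$ is bounded away from zero and infinity.

The function $g$ is log-concave by Lemma 3. Extending the chord of $\log g$ from $u_\gamma$ to $u_+$ shows that the mass of $g$ beyond $u_+$ is $O(e^{-m\zeta(u_+)^2/2})$. The same bound holds for the continuation of the right side of (7). Both are exponentially smaller than the right tail at any $u\ge u_\gamma$ from our compact set. The left side is treated in the same way.

Integrating (7) and normalizing, we find for $r\ge0$ that
$$1-\Sigma_{con}=\bar\Phi(r)\,e^{O((1+r)/\sqrt m)}.$$
The hazard rate $\Phi'(t)/\bar\Phi(t)$ is at least a constant multiple of $2+t$ for $t\ge-1$. Hence $1-\Sigma_{con}=\bar\Phi(r+O(m^{-1/2}))$. For $r\le0$, use the left tail. $\square$

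Put $U_e=(W_e,\log W_e)$, and for any $T\subseteq V$ let $\xi(T)=\sum_{e\in\partial T}(U_e-EU_e)$. Fix a vector $\mathbf v\in\mathbb R^2$ and write
$$\phi_e=\mathbf v\cdot(U_e-EU_e),\qquad \eta(T)=\sum_{e\in\partial T}\phi_e .$$
The next lemma shows that moving a given set of features gains little, even when the best union of objects may be chosen afresh. It avoids a union bound over the $2^K$ unions. The symbol $\oplus$ denotes symmetric difference.

**Lemma 6.** *Let $g$ be a deterministic real function on unions of objects, including $\emptyset$ and $V$. For $D\subseteq V$, put $F(D)=\min_S\{\eta(S\oplus D)-g(S)\}$, where $S$ ranges over these unions. If $|D|=d\ge1$ and $1\le L\le N$, then*
$$P\Big(F(D)<F(\emptyset)-Cd\big(K+\sqrt{NL}\big)\Big)\le e^{-7dL},$$
*where $C$ depends only on $\omega$, $\Omega$, and $\mathbf v$.*

**Proof.** We may assume $\mathbf v\ne0$. Condition on all weights outside $\partial D$. Let $\phi'_e=-\phi_e$ on $\partial D$ and $\phi'_e=\phi_e$ elsewhere. Since $\partial(S\oplus D)=\partial S\oplus\partial D$,
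$$\eta(S\oplus D)=\eta(D)+\sum_{e\in\partial S}\phi'_e .$$

For $i<k$, let $R_{ik}$ be the sum of $\phi_e$ over the links of $\partial D$ that join $O_i$ to $O_k$. These sums are independent, each has identically distributed terms, and at most $dK$ of them are nonempty. By the last display, there is a function $\tilde F$, 1-Lipschitz in the $\ell^1$ norm, with
$$F(\emptyset)=\tilde F(R),\qquad F(D)=\eta(D)+\tilde F(-R).$$
By Result 3 and the symmetry of the normal law, the laws of $R_{ik}$ and $-R_{ik}$ can be coupled within mean distance $C$. Since $\eta(D)$ is centered, the conditional mean of $F(D)-F(\emptyset)$ is at least $-CdK$.

Now reveal the at most $dN$ variables $\phi_e$, $e\in\partial D$, one at a time. Changing one of them by $t$ changes $F(D)-F(\emptyset)$ by at most $2|t|$. The martingale differences are thus bounded by $2(|\phi_e|+E|\phi_e|)$, and the $\phi_e$ have exponential tails. Their conditional moment generating functions are therefore at most $e^{Ct^2}$ for $|t|\le c$. A deviation of size $x$ from the mean has probability at most $\exp\{-c\min(x^2/(dN),x)\}$ on each side. Take $x=Cd\sqrt{NL}$ with $C$ large, and use $L\le N$. $\square$

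The average cut $\Sigma_{avg}(S)$ of [18] is $N$ times the arithmetic mean $a(S)$ of the cut weights.

**Theorem 3.** *For every $\Omega>\omega>0$, there is a constant $A=A(\omega,\Omega)$ with the following property. Let $\Sigma$ be $\Sigma_{con}$ or $\Sigma_{avg}$. In every scene with these shapes and with $N_1^2\ge AN\log N$, whatever the number of objects,*
$$P\Big(\min_{S\in\Delta}\Sigma(S)<\min_{T\notin\Delta}\Sigma(T)\Big)\ge1-\exp\Big(-\frac{N_1^2}{AN}\Big).$$

**Proof.** Constants $c,C>0$ depend only on $\omega$ and $\Omega$, and $A$ is chosen large at the end. Put
$$L=\frac{N_1^2}{AN},\qquad \beta=\sqrt{NL}=\frac{N_1}{\sqrt A}.$$
The hypothesis gives $1\le\log N\le L\le\beta$ and $K\le N/N_1\le\beta$. It also gives $N\ge A$, so every cut has many links.

*Step 1: the noise.* Bernstein's inequality gives $P(|\xi(T)|^2>Cmx)\le e^{-4x}$ for $1\le x\le2m$. We apply it in three ways.

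- If the smaller side of $T$ has $\sigma$ features, take $x=\sigma L$. There are at most $e^{\sigma L}$ such cuts, and $m\ge\sigma N/2$.
- If $d(T)=d$, take $x=K+(d+1)L$. There are at most $2^Ke^{dL}$ such cuts. When this $x$ exceeds $2m$, the resulting bound is implied by the previous one.
- For the single cut $O_1$, take $x=L$.

Thus, with probability at least $1-Ce^{-3L}$, all cuts satisfy
$$\frac{|\xi(T)|}{m}\le\frac{C\beta}{N},\qquad \frac{|\xi(T)|^2}{m}\le C(d+1)\beta,\qquad \frac{|\xi(O_1)|^2}{m(O_1)}\le CL. \tag{8}$$

*Step 2: expansion of the conditional cut.* Put $Z=\Phi^{-1}(\Sigma_{con})$. For a cut $T$,
$$(a,\log\gamma)=\mu(p)+\xi(T)/m,\qquad \mu(p)=(1-p)\,(\omega,\psi(\omega))+p\,(\Omega,\psi(\Omega)).$$
By (8), and since $\beta/N\le A^{-1/2}$, this point lies in a fixed compact convex neighborhood of the segment $\mu([0,1])$ in $\mathcal Y$. Take $\mathbf v=\nabla\zeta(\mu(0))$. Lemma 5 and Taylor's formula give
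$$\sqrt m\,Z(T)=m\,\zeta(\mu(p))+\eta(T)+O\big(1+p|\xi(T)|+|\xi(T)|^2/m\big). \tag{9}$$

We have $\zeta(\mu(0))=0$. Since $\psi''<0$, we also have $m\zeta(\mu(p))\ge c\,mp(1-p)=c\,j(1-p)$. By (8) and Lemma 1,
$$p|\xi(T)|\le Cj\beta/N\le Cj(1-p)/\sqrt A .$$
Using Lemma 1 again, we obtain for large $A$
$$\sqrt{m(T)}\,Z(T)\ge\eta(T)+c\,dN_1\qquad(T\notin\Delta), \tag{10}$$
$$\big|\sqrt{m(S)}\,Z(S)-\eta(S)\big|\le C\beta\qquad(S\in\Delta). \tag{11}$$
Let $z^*=\min_{S\in\Delta}Z(S)$. By (8) and (9),
$$|z^*|\le C\sqrt\beta\le N,\qquad z^*\le Z(O_1)\le C\sqrt L. \tag{12}$$

*Step 3: the comparison.* Apply Lemma 6 with $g(S)=z\sqrt{m(S)}$, for every nonempty $D$ and every $z\in N^{-2}\mathbb Z\cap[-N,N]$. The total failure probability is at most
$$3N^3\sum_{d\ge1}N^de^{-7dL}\le Ce^{-3L}.$$
Rounding $z$ to the grid changes $g$ by at most 1, so the conclusion also holds at $z=z^*$, with a larger constant. For this value, (11) gives $F(\emptyset)\ge-C\beta$, the sets $\emptyset$ and $V$ contributing zero.

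Write an incorrect cut as $T=S\oplus D$, where $S$ is a union of objects and $|D|=d(T)=d$. We have shown that
$$\eta(T)-z^*\sqrt{m(S)}\ge F(D)\ge-Cd\beta. \tag{13}$$
We claim also that
$$z^*\big(\sqrt{m(T)}-\sqrt{m(S)}\big)\le Cd\beta. \tag{14}$$
Indeed, $|m(T)-m(S)|\le dN$. If $S\in\Delta$, then $m(S)\ge N_1N/2$, so the square roots differ by at most $d\sqrt{2N/N_1}\le d\sqrt{2\beta}$, and the first bound in (12) applies. If $S$ is $\emptyset$ or $V$, the second bound in (12) shows that the left side of (14) is at most $C\sqrt{L}\sqrt{dN}\le Cd\beta$.

Combining (10), (13), and (14), every incorrect cut satisfies
$$\sqrt{m(T)}\,\big(Z(T)-z^*\big)\ge dN_1\big(c-C/\sqrt A\big)>0 .$$

*Step 4: the average cut.* Take $\mathbf v=(1,0)$. Then $m\,(a(T)-\omega)=(\Omega-\omega)j+\eta(T)$ exactly. Put $z^*=\min_{S\in\Delta}a(S)-\omega$, so that $|z^*|\le C\beta/N$ by (8). Apply Lemma 6 on the same grid with $g(S)=z\,m(S)$. At $z=z^*$ we have $F(\emptyset)=0$. For $T=S\oplus D$ as above,
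$$m(T)\big(a(T)-\omega-z^*\big)=(\Omega-\omega)j+\big[\eta(T)-z^*m(S)\big]-z^*\big[m(T)-m(S)\big].$$
The right side is at least $(\Omega-\omega)dN_1/2-Cd\beta$, which is positive for large $A$.

For either measure, the failure probability is at most $Ce^{-3L}$. This is at most $e^{-L}$ for large $A$, since $L\ge\log A$. $\square$

**Corollary 1.** *With $A$ as in Theorem 3, suppose that $N_1^2\ge AN(K+\log N)$. Bipartition recursively by minimizing $\Sigma_{con}$, or $\Sigma_{avg}$, on the subgraph induced by each part. With probability at least $1-1/N$, every object occurs as a node of the recursion tree.*

**Proof.** Each union of two or more objects is itself a scene satisfying the hypothesis of Theorem 3. Its failure probability is at most $e^{-K}/N$. There are fewer than $2^K$ such unions, so with probability at least $1-1/N$ all of them are split correctly. $\square$

### 3.4 Limits on the Comparison of Minima

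Theorem 3 holds with high probability and needs a lower bound on $N_1$. We now show that a comparison of the minima cannot hold for all image statistics, and that the lower bound has the right order.

**Theorem 4.**

1. *If a cut measure satisfies $\min_{S\in\Delta}\Sigma(S)\le_{st}\min_{T\notin\Delta}\Sigma(T)$ in all two-object scenes, then almost surely it gives every cut the same value.*
2. *Fix $\Omega>\omega>0$, and for each $N$ let $\Sigma$ be any optimal link measure. In two-object scenes with $N_1\to\infty$ and $N_1=o(\sqrt{N\log N})$,*
$$P\Big(\min_{S\in\Delta}\Sigma(S)<\min_{T\notin\Delta}\Sigma(T)\Big)\to0 .$$

**Proof.** *Part 1.* The hypothesis implies that of Lemma 2. Let $\Omega\downarrow\omega$ in the scene with objects $S$ and $V\setminus S$. Under homogeneous weights, for each $T\neq S$,
$$\Sigma(T)\overset{d}{=}\Sigma(S)\le_{st}\min_{T'\ne S}\Sigma(T')\le\Sigma(T).$$
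The last inequality must therefore be an almost sure equality. So all cuts other than $S$ have the same value, and varying $S$ shows that all cuts do. The conclusion transfers to every scene, because all the weight laws have the same null sets.

*Part 2.* The only correct cut is $O_1$. Fix $\varepsilon\in(0,1)$ and choose $t$ with
$$P(\Sigma(O_1)<t)\le\varepsilon\le P(\Sigma(O_1)\le t).$$
For $v\in O_1$, let $I_v$ be the indicator of $\Sigma(\{v\})\le t$, and put $\pi=EI_v$. The cut $\{v\}$ is incorrect. It has $m=N-1$ links, of which $j=N_1-1$ have shape $\Omega$.

We first bound $\pi$ from below. Let $P_0$ be the law of $m$ independent $\mathrm{Gamma}(\omega)$ weights. By Lemma 2, $P_0(\Sigma\le t)\ge\varepsilon$. Take $j$ disjoint blocks of $b=\lfloor m/j\rfloor$ positions. Let $P_1$ be the law obtained by giving shape $\Omega$ to one uniformly chosen position in each block, independently. Since $\Sigma$ is symmetric in the cut weights, $P_1(\Sigma\le t)=\pi$. The relative entropy is
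$$\mathrm{KL}(P_0\|P_1)=j\,E[-\log\bar\ell\,],$$
where $\bar\ell$ is the mean of $b$ independent copies $\ell_i$ of $\Gamma(\omega)W^{\Omega-\omega}/\Gamma(\Omega)$, with $W\sim\mathrm{Gamma}(\omega)$.

The $\ell_i$ have mean 1, and both $\ell_i$ and $\log\ell_i$ have moments of all orders. From $-\log x\le1-x+(x-1)^2$ for $x\ge1/2$, and from Jensen's inequality,
$$-\log\bar\ell\le1-\bar\ell+(\bar\ell-1)^2+\mathbf 1\{\bar\ell<1/2\}\,\frac1b\sum_i|\log\ell_i| .$$
The fourth moment bound gives $P(\bar\ell<1/2)\le C/b^2$. By the Cauchy–Schwarz inequality, $E[-\log\bar\ell\,]\le C/b$, so $\mathrm{KL}(P_0\|P_1)\le CN_1^2/N$. The data processing inequality, applied to the event $\{\Sigma\le t\}$, now yields
$$\varepsilon\log(1/\pi)\le CN_1^2/N+\log2 .$$
The right side is $o(\log N_1)$: it is bounded when $N_1\le\sqrt N$, and otherwise $\log N\le2\log N_1$. Hence $N_1\pi\to\infty$.

Expand each $I_v$ in the Hoeffding orthogonal decomposition [6], whose terms are indexed by sets of links at $v$. A nonempty set of links can occur for at most two features $v$. Therefore
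$$\operatorname{Var}\Big(\sum_vI_v\Big)\le2\sum_v\operatorname{Var}(I_v)\le2N_1\pi .$$
By Chebyshev's inequality, all the $I_v$ vanish with probability at most $2/(N_1\pi)$, which tends to zero. The correct cut can win only if this happens or $\Sigma(O_1)<t$. The upper limit of its winning probability is thus at most $\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

## 4 CONCLUSIONS, IMPLICATIONS, AND REMARKS

In the Gamma model of [18], an optimal cut measure exists. No rescaling of the total cut weight by the partition sizes is optimal, but the percentile of that weight, given the product of the cut weights, is. It ranks every correct cut strictly below every incorrect cut in the likelihood ratio order, with no condition on the contrast, the objects, or the range of cut values.

The comparison of the two minima behaves differently. No nontrivial measure satisfies it for all image statistics. For fixed shapes, the conditional cut satisfies it with high probability once the smallest object exceeds a constant multiple of $\sqrt{N\log N}$, and no optimal link measure has a guarantee of smaller order. The average cut attains the same order although it is not optimal, which supports the preference for it expressed in [18].

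The analysis has limits. The conditional cut uses the Gamma form and the unit scale of the model, and it is not invariant under rescaling of the weights. We give no algorithm for the minimization, no rule for stopping the recursion, and no experiments on images. Three questions remain. Is there a strictly optimal deterministic link measure when the scale is unknown? What is the best constant in Theorem 3? Can the term $K$ be removed from Corollary 1?

## REFERENCES

[1] H. Alzer, "On Some Inequalities for the Gamma and Psi Functions," *Math. Computation*, vol. 66, pp. 373-389, 1997.

[2] D. Basu, "On Statistics Independent of a Complete Sufficient Statistic," *Sankhyā*, vol. 15, pp. 377-380, 1955.

[3] Y. Chen and J. Xu, "Statistical-Computational Tradeoffs in Planted Problems and Submatrix Localization with a Growing Number of Clusters and Submatrices," *J. Machine Learning Research*, vol. 17, 2016.

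[4] A. Cohen and H.B. Sackrowitz, "Unbiasedness of Tests for Homogeneity," *Annals of Statistics*, vol. 15, no. 2, pp. 805-816, 1987.

[5] S. Deng, S. Ling, and T. Strohmer, "Strong Consistency, Graph Laplacians, and the Stochastic Block Model," arXiv:2004.09780, 2020.

[6] B. Efron and C. Stein, "The Jackknife Estimate of Variance," *Annals of Statistics*, vol. 9, no. 3, pp. 586-596, 1981.

[7] M. Engelhardt and L.J. Bain, "Uniformly Most Powerful Unbiased Tests on the Scale Parameter of a Gamma Distribution with a Nuisance Shape Parameter," *Technometrics*, vol. 19, no. 1, pp. 77-81, 1977.

[8] R.E. Glaser, "The Ratio of the Geometric Mean to the Arithmetic Mean for a Random Sample from a Gamma Distribution," *J. Am. Statistical Assoc.*, vol. 71, pp. 480-487, 1976.

[9] L. Goldstein, "Bounds on the Constant in the Mean Central Limit Theorem," *Annals of Probability*, vol. 38, no. 4, pp. 1672-1689, 2010.

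[10] B.G. Hansen, "On Log-Concave and Log-Convex Infinitely Divisible Sequences and Densities," *Annals of Probability*, vol. 16, no. 4, pp. 1832-1839, 1988.

[11] T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P.J. Bickel, and E. Levina, "Hierarchical Community Detection by Recursive Partitioning," arXiv:1810.01509, 2018.

[12] S. Ling and T. Strohmer, "Certifying Global Optimality of Graph Cuts via Semidefinite Relaxation: A Performance Guarantee for Spectral Clustering," arXiv:1806.11429, 2018.

[13] S. Nadarajah, note on the mode of the normalized cut, *Fundamenta Informaticae*, vol. 86, nos. 1-2, pp. 169-173, 2008.

[14] S. Sarkar and P. Soundararajan, "Supervised Learning of Large Perceptual Organization: Graph Spectral Partitioning and Learning Automata," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 22, no. 5, pp. 504-525, 2000.

[15] M. Shaked and J.G. Shanthikumar, *Stochastic Orders and Their Applications*. Academic Press, 1994.

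[16] J. Shi and J. Malik, "Normalized Cuts and Image Segmentation," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, pp. 731-737, 1997.

[17] I.M. Skovgaard, "Saddlepoint Expansions for Conditional Distributions," *J. Applied Probability*, vol. 24, pp. 875-887, 1987.

[18] P. Soundararajan and S. Sarkar, "An In-Depth Study of Graph Partitioning Measures for Perceptual Organization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 25, no. 6, 2003.

[19] Z. Wu and R. Leahy, "An Optimal Graph Theoretic Approach to Data Clustering: Theory and Its Application to Image Segmentation," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 15, no. 11, pp. 1101-1113, 1993.

[20] M. Xu, V. Jog, and P.-L. Loh, "Optimal Rates for Community Estimation in the Weighted Stochastic Block Model," arXiv:1706.01175, 2017.

[21] M. Yamazato, "On Strongly Unimodal Infinitely Divisible Distributions," *Annals of Probability*, vol. 10, no. 3, pp. 589-601, 1982.
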